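\documentclass[12pt]{article}

\usepackage{amsmath,amssymb}

\def\QED{\hfill $\Box$\par\vskip 5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large \bf A Short Convergence Proof}

\vspace{5pt}

{\Large \bf for the Selective Bi-coordinate Method}

\vspace{5pt}

{\Large \bf in the Non-Stationary and Non-Smooth Case}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{20pt}

\begin{abstract}
We give a short proof of Konnov's convergence theorem for the selective
bi-coordinate method. The method minimizes a locally Lipschitz function under
box constraints and one linear equality, using only approximations of the data.
We keep the method, the assumptions and the conclusions unchanged. The proof
consists of two estimates. The first bounds all the stepsizes of a stage from
below, so that the linesearch and the stage terminate for the same reason.
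The second yields stationarity of the limit points directly from the balance
equation. Lagrange multipliers, equivalent optimality conditions and
subsequences of inner iterates are not needed.

{\bf Key words:} Resource allocation, bi-coordinate method, threshold control,
non-stationary problems, non-smooth functions, Armijo linesearch.
\end{abstract}

{\bf MSC codes:} 90C30, 90C25, 65K05


\section{Introduction}\label{s1}

A standard model for sharing one resource among $n$ users is the problem
\begin{equation} \label{eq:1.1}
 \min_{x \in D} f(x), \qquad
 D=\{ x\in X \mid \langle a,x\rangle=\beta \}, \quad
 X=\prod_{i=1}^{n}[\alpha'_{i},\alpha''_{i}].
\end{equation}
We write $f^{*}$ for its optimal value and $D^{*}$ for its set of solutions.
If the coefficients $a_{i}$ are non-zero, then every feasible move changes at
least two coordinates. Methods that change exactly two have cheap iterations
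and are widely used for training support vector machines; see e.g.
\cite{Pla99,Bec14}. More recent versions for a fixed smooth cost function are
studied in \cite{Cri18,LY26}.

In \cite{Kon16a}, Konnov proposed to accept any pair of coordinates that passes
a threshold test, and to lower the thresholds when no such pair is left.
In \cite{Kon16b}, he extended this selective method to the case where $f$ is
only locally Lipschitz and all the data in (\ref{eq:1.1}) are known through
approximating sequences. The main result \cite[Theorem 1]{Kon16b} states that
each stage of the method is finite, that the end points of the stages accumulate
only at stationary points, and that these are solutions if $f$ is semi-convex.

The proof in \cite{Kon16b} relies on several auxiliary results. Finiteness of
the linesearch is obtained by contradiction (Lemma 1 there). Finiteness of a
stage requires a second contradiction, along a convergent subsequence of inner
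iterates with a repeated pair of indices (Proposition 3). Stationarity is
deduced from its equivalence with four other optimality conditions
(Proposition 2), which involves a multiplier rule for variational inequalities
and a case analysis of the active bounds. The later convergence proof for
pairwise variations \cite[Section 3]{Kon17} has the same structure, and we know
of no other proof of the theorem.

The goal of this paper is to prove the full theorem without these auxiliary
results. They are replaced by two direct estimates, (\ref{eq:3.5}) and
(\ref{eq:3.7}) below, and nothing beyond elementary calculus is quoted.

Both estimates have predecessors. Bounding Armijo steps from below by means of
uniform continuity of the gradient is a classical device; see
\cite[Section 14.2]{OR70}. For a threshold method and a Lipschitz gradient, a
stepsize bound is used to count iterations in \cite[Section 4]{Kon17}.
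The second estimate is an elementary relative of the splitting of a feasible
direction into two-coordinate directions \cite{Roc69,TY09}, of the rate
certifying pairs of \cite{HS03,LS07}, and of the gap bound for a fixed smooth
problem in \cite[Proposition 4.1]{Kon17}. The passage to the limit in the
stopping test and the final step for semi-convex functions follow \cite{Kon16b}.
Our contribution is the shorter proof that results from combining these ideas.


\section{Preliminaries and assumptions}\label{s2}

Let $I=\{1,\ldots,n\}$, let $e^{i}$ be the $i$-th coordinate vector, and let
$\pi_{V}$ be the Euclidean projection onto a closed convex set $V$.
All the assumptions are those of \cite{Kon16b}. The first concerns problem
(\ref{eq:1.1}).

\medskip

{\bf (A1)} {\em The box $X$ is bounded, $D\neq\varnothing$, and $a_{i}>0$ for
$i \in I$. Every point of $X$ has a neighborhood on which
$f:\mathbb{R}^{n}\to\mathbb{R}$ is Lipschitz.}

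\medskip

For $x\in X$, Clarke's directional derivative and generalized gradient
\cite{Cla83} are
\begin{gather*}
 f^{\uparrow}(x;p)=\limsup_{y \to x,\ t \searrow 0}\frac{f(y+tp)-f(y)}{t},\\
 \partial^{\uparrow} f(x)=\{ g\in\mathbb{R}^{n} \mid
 \langle g,p\rangle \le f^{\uparrow}(x;p) \ \ \forall p\in\mathbb{R}^{n}\}.
\end{gather*}
The function $f$ is {\em semi-convex} if, for $x,y\in X$, the inequality
$f^{\uparrow}(x;y-x)\geq 0$ implies $f(y)\geq f(x)$. A point $x^{*}\in D$ is
{\em stationary} if it solves the variational inequality (VI)
\begin{equation} \label{eq:2.1}
 \exists g \in \partial^{\uparrow} f(x^{*}), \quad
 \langle g,x-x^{*}\rangle \geq 0 \quad \forall x \in D.
\end{equation}
We need only these definitions from non-smooth analysis.

In place of $f$ and $D$, the method receives functions $f_{l}$ and sets
$$
 D_{l}=\{ x\in X_{l} \mid \langle a^{l},x\rangle=\beta_{l}\}, \quad
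 X_{l}=\prod_{i=1}^{n}[\alpha'_{il},\alpha''_{il}], \qquad l=0,1,2,\ldots,
$$
with the following properties.

\medskip

{\bf (A2)} {\em For all $l$ and $i\in I$ we have $D_{l}\neq\varnothing$,
$a^{l}_{i}>0$, and $-\infty<\alpha'_{il}<\alpha''_{il}<+\infty$. As $l\to\infty$,
we have $\alpha'_{il}\to\alpha'_{i}$, $\alpha''_{il}\to\alpha''_{i}$,
$a^{l}\to a$, and $\beta_{l}\to\beta$.}

\medskip

{\bf (A3)} {\em Every $f_{l}$ is smooth (continuously differentiable) on
$X_{l}$. Whenever points $y^{l}\in D_{l}$ converge to $\bar y$, the gradients
$f'_{l}(y^{l})$ converge to an element of $\partial^{\uparrow}f(\bar y)$.}

\medskip

In \cite{Kon16b}, assumption {\bf (A3)} is applied to subsequences without
comment. A reader who regards this as part of the assumption may skip the next
lemma. We include it so that the theorem is also proved when {\bf (A3)} is
required only for full sequences.

\begin{lemma} \label{lm:2.1}
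Let {\bf (A1)}--{\bf (A3)} hold, and let points $z^{l}\in D_{l}$ converge to
$\bar z\in D$ along an infinite index set $L$. Then $f'_{l}(z^{l})$ converges
along $L$ to an element of $\partial^{\uparrow}f(\bar z)$.
\end{lemma}
{\bf Proof.}
It suffices to find a full sequence $y^{l}\in D_{l}$ tending to $\bar z$, since
we can then replace $y^{l}$ by $z^{l}$ for $l\in L$ and apply {\bf (A3)}.
By {\bf (A2)}, $w^{l}=\pi_{X_{l}}(\bar z)\to\bar z$. As $D_{l}\neq\varnothing$,
the number $\beta_{l}$ lies between the values of $\langle a^{l},\cdot\rangle$
at the corners $(\alpha'_{il})_{i\in I}$ and $(\alpha''_{il})_{i\in I}$ of
$X_{l}$. Hence the segment from $w^{l}$ to one of these corners contains a point
$y^{l}\in D_{l}$. The coordinates of $y^{l}-w^{l}$ are all non-negative or all
non-positive, so
$$
 \sum_{i\in I}a^{l}_{i}|y^{l}_{i}-w^{l}_{i}|
 =|\beta_{l}-\langle a^{l},w^{l}\rangle|\to|\beta-\langle a,\bar z\rangle|=0.
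$$
Since $a^{l}_{i}\to a_{i}>0$, this gives $y^{l}\to\bar z$. \QED


\section{The method and its convergence}\label{s3}

We first recall the method of selective bi-coordinate variations (BCV) from
\cite{Kon16b}. It uses the scaled derivatives
$$
 h_{il}(x)=\frac{1}{a^{l}_{i}}\,\frac{\partial f_{l}(x)}{\partial x_{i}}
$$
and the sets of coordinates that have room to decrease or to increase:
$$
 I_{l}^{-}(x)=\{ i \in I \mid x_{i} \geq \alpha'_{il}+\varepsilon_{l}/a^{l}_{i}\},
 \quad
 I_{l}^{+}(x)=\{ i \in I \mid x_{i} \leq \alpha''_{il}-\varepsilon_{l}/a^{l}_{i}\}.
$$

\medskip \noindent
{\bf Method (BCV).} \\
{\em Initialization:} Take $z^{0}\in D_{0}$, $\sigma,\theta\in(0,1)$, and
positive tolerances $\delta_{l}\searrow 0$, $\varepsilon_{l}\searrow 0$.
Put $l=1$.\\
{\em Step 0:} Begin stage $l$ with $k=0$ and $x^{0}=\pi_{D_{l}}(z^{l-1})$.\\
{\em Step 1:} Look for any $i\in I_{l}^{-}(x^{k})$ and $j\in I_{l}^{+}(x^{k})$
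with
\begin{equation} \label{eq:3.1}
 h_{il}(x^{k})-h_{jl}(x^{k}) \geq \delta_{l}.
\end{equation}
If there is no such pair, put $z^{l}=x^{k}$, increase $l$ by one and return to
Step 0.\\
{\em Step 2:} Put
$$
 d^{k}=e^{j}/a^{l}_{j}-e^{i}/a^{l}_{i}, \qquad
 \gamma_{k}=\min\{a^{l}_{i}(x^{k}_{i}-\alpha'_{il}),\
 a^{l}_{j}(\alpha''_{jl}-x^{k}_{j})\}.
$$
Let $\lambda_{k}$ be the first of the trial steps
$t=\gamma_{k},\theta\gamma_{k},\theta^{2}\gamma_{k},\ldots$ that satisfies
\begin{equation} \label{eq:3.2}
 f_{l}(x^{k}+td^{k}) \leq f_{l}(x^{k})+\sigma t\langle f'_{l}(x^{k}),d^{k}\rangle.
\end{equation}
Put $x^{k+1}=x^{k}+\lambda_{k}d^{k}$, increase $k$ by one and return to Step 1.

\medskip

In Step 2 we have $\langle a^{l},d^{k}\rangle=0$, so $x^{k}+td^{k}\in D_{l}$ for
$0\leq t\leq\gamma_{k}$. The choice of the pair in Step 1 gives
\begin{equation} \label{eq:3.3}
 \gamma_{k}\geq\varepsilon_{l}, \qquad
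 \mu_{k}:=\langle f'_{l}(x^{k}),d^{k}\rangle
 =h_{jl}(x^{k})-h_{il}(x^{k})\leq-\delta_{l}.
\end{equation}
We can now prove the convergence theorem.

\begin{theorem}[Konnov \cite{Kon16b}] \label{thm:3.1}
Let {\bf (A1)}--{\bf (A3)} hold. Then, for any choice of pairs in (BCV):

(i) every linesearch terminates, and every stage has finitely many iterations;

(ii) the sequence $\{z^{l}\}$ has limit points, and each of them solves
VI (\ref{eq:2.1});

(iii) if $f$ is semi-convex, then each of these limit points lies in $D^{*}$,
and $f(z^{l})\to f^{*}$.
\end{theorem}
{\bf Proof.}
(i) Fix $l$. The functions $h_{sl}$, $s\in I$, are uniformly continuous on the
compact set $D_{l}$. Hence there is $\tau\in(0,\varepsilon_{l}]$ such that, for
all $x,y\in D_{l}$ and $s\in I$,
\begin{equation} \label{eq:3.4}
 \max_{r\in I}a^{l}_{r}|y_{r}-x_{r}|\leq\tau \ \Longrightarrow \
 |h_{sl}(y)-h_{sl}(x)|\leq(1-\sigma)\delta_{l}/2.
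\end{equation}
Consider any iteration $k$ of this stage and any $t\in(0,\tau]$. By the mean
value theorem, (\ref{eq:3.4}) and (\ref{eq:3.3}), there is a point $y$ between
$x^{k}$ and $x^{k}+td^{k}$ with
\begin{equation} \label{eq:3.5}
 \frac{f_{l}(x^{k}+td^{k})-f_{l}(x^{k})}{t}=h_{jl}(y)-h_{il}(y)
 \leq\mu_{k}+(1-\sigma)\delta_{l}\leq\sigma\mu_{k}.
\end{equation}
Thus every $t\in(0,\tau]$ passes test (\ref{eq:3.2}). Since
$\gamma_{k}\geq\tau$, one of the trial steps lies in $(\theta\tau,\tau]$, so the
linesearch stops with $\lambda_{k}>\theta\tau$. Each iteration therefore lowers
$f_{l}$ by at least $\sigma\theta\tau\delta_{l}$, and the number of iterations
at stage $l$ is at most
\begin{equation} \label{eq:3.6}
 \Big(f_{l}(x^{0})-\min_{x\in D_{l}}f_{l}(x)\Big)\big/(\sigma\theta\tau\delta_{l}).
\end{equation}

(ii) By {\bf (A1)}--{\bf (A2)}, the sequence $\{z^{l}\}$ is bounded, so it has
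limit points, and they lie in $D$. Let $z^{l}\to\bar z$ along an index set $L$.
By {\bf (A3)} and Lemma \ref{lm:2.1}, along $L$ we have
$f'_{l}(z^{l})\to g\in\partial^{\uparrow}f(\bar z)$, and hence
$h_{sl}(z^{l})\to h_{s}:=g_{s}/a_{s}$ for $s\in I$.

Take any $x\in D$, $x\neq\bar z$, and put $P=\{s\mid x_{s}<\bar z_{s}\}$ and
$Q=\{s\mid x_{s}>\bar z_{s}\}$. Since $\langle a,x-\bar z\rangle=0$, the amount
of resource taken from $P$ equals the amount given to $Q$:
$$
 R:=\sum_{s\in P}a_{s}(\bar z_{s}-x_{s})=\sum_{s\in Q}a_{s}(x_{s}-\bar z_{s})>0.
$$
Let $p$ maximize $h_{s}$ over $P$, and let $q$ minimize $h_{s}$ over $Q$. Then
\begin{equation} \label{eq:3.7}
 \langle g,x-\bar z\rangle
 =\sum_{s\in Q}h_{s}a_{s}(x_{s}-\bar z_{s})-\sum_{s\in P}h_{s}a_{s}(\bar z_{s}-x_{s})
 \geq R\,(h_{q}-h_{p}).
\end{equation}
We have $\bar z_{p}>x_{p}\geq\alpha'_{p}$ and $\bar z_{q}<x_{q}\leq\alpha''_{q}$.
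As $\varepsilon_{l}\to0$, assumption {\bf (A2)} gives $p\in I_{l}^{-}(z^{l})$
and $q\in I_{l}^{+}(z^{l})$ for all large $l\in L$. Stage $l$ stopped at
$z^{l}$, so $h_{pl}(z^{l})-h_{ql}(z^{l})<\delta_{l}$ for these $l$. In the limit
$h_{p}\leq h_{q}$, and (\ref{eq:3.7}) yields $\langle g,x-\bar z\rangle\geq0$.
Since $g$ does not depend on $x$, the point $\bar z$ solves VI (\ref{eq:2.1}).

(iii) For $\bar z$ and $g$ as above and every $x\in D$, we have
$f^{\uparrow}(\bar z;x-\bar z)\geq\langle g,x-\bar z\rangle\geq0$.
Semi-convexity gives $f(x)\geq f(\bar z)$, so $\bar z\in D^{*}$. Thus $f$ is
continuous and equal to $f^{*}$ at every limit point of the bounded sequence
$\{z^{l}\}$, whence $f(z^{l})\to f^{*}$. \QED


\section{Modifications}\label{s4}

Parts (ii) and (iii) of the proof use only two facts about a stage: its end
point lies in $D_{l}$, and no pair passes the test of Step 1 there.
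For a modified stage it is therefore enough to check part (i). We do this for
three variants that are suggested without proof in \cite[Section 5]{Kon16b}.

First, the projection in Step 0 may be replaced by any point of $D_{l}$, since
bound (\ref{eq:3.6}) holds for every feasible $x^{0}$.

Second, suppose that every $f_{l}$ is convex, and replace (\ref{eq:3.2}) by the
test
$$
 h_{jl}(x^{k}+td^{k})-h_{il}(x^{k}+td^{k})\leq\sigma t\mu_{k},
$$
which needs only two partial derivatives. Take $\tau\leq1$ in (\ref{eq:3.4}).
For $t\in(0,\tau]$, the left-hand side is at most
$\sigma\mu_{k}\leq\sigma t\mu_{k}$, as in (\ref{eq:3.5}). So again
$\lambda_{k}>\theta\tau$, and convexity gives
$$
 f_{l}(x^{k+1})-f_{l}(x^{k})\leq\lambda_{k}\langle f'_{l}(x^{k+1}),d^{k}\rangle
 \leq\sigma\lambda_{k}^{2}\mu_{k}\leq-\sigma\theta^{2}\tau^{2}\delta_{l}.
$$
Hence the stage is finite.

Third, suppose that the functions $h_{sl}$, $s\in I$, have a known Lipschitz
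constant $M_{l}>0$ on $D_{l}$ in the norm $\max_{r}a^{l}_{r}|x_{r}|$. Then
(\ref{eq:3.4}) holds with
$$
 \tau=\min\{\varepsilon_{l},\ (1-\sigma)\delta_{l}/(2M_{l})\}.
$$
By (\ref{eq:3.5}), the constant step $\lambda_{k}=\tau$ lowers $f_{l}$ by at
least $\sigma\tau\delta_{l}$ per iteration, so the linesearch can be omitted.


\section{Conclusions}

We have reduced the convergence theorem for the selective bi-coordinate method
to two estimates, under the original assumptions. Within a stage, the positive
tolerances force a fixed decrease of the cost at each iteration. At a limit of
the end points of the stages, the balance equation reduces the variational
inequality, for each feasible point, to a comparison of one pair of scaled
derivatives, and the stopping test settles this comparison. The same proof gives
bound (\ref{eq:3.6}) on the length of a stage and covers the other stepsize
rules considered above.


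\end{document}
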